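# First-Order Retractions Can Defeat Variance Reduction on Manifolds: Matching Bounds under Pullback Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Tangent-space methods for stochastic optimization assume that each component, pulled back through a retraction, has an $\ell$-Lipschitz gradient and a $\rho$-Lipschitz Hessian on a ball of radius $D$. We determine what this assumption can deliver when the retraction has bounded distortion on that ball but need not be second order. Suppose that the number of components $n$ and the initial gap $\Delta$ are large enough, $\rho\ge\ell/D$, and $\ell D/\sqrt n\le\epsilon\le\ell D$. Then finding an $\epsilon$-critical point takes
$$\Theta\Big(\frac{n\Delta}{\epsilon D\,\log(1+\sqrt n\,\epsilon/(\ell D))}\Big)$$
queries in the worst case, logarithm included. At the radius $D=6\sqrt{\epsilon/\rho}$, the scale of one saddle escape, $\epsilon$-second-order critical points take $\widetilde\Theta(n\epsilon^{-3/2})$ gradient and Hessian-vector queries for $n\gtrsim1/\epsilon$, and $\widetilde\Theta(\epsilon^{-7/2})$ online. These are the rates of perturbed Riemannian stochastic recursive gradient, which are not optimal in Euclidean space. The lower bounds hold for randomized algorithms that see values and all derivatives, on Hadamard manifolds of constant dimension whose metric depends on the parameters.

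## 1 Introduction

We study the problem
$$\min_{x\in\mathcal M}F(x),\qquad F=\begin{cases}\frac1n\sum_{i=1}^nf_i,&\text{finite-sum},\\ \mathbb E[f_i],&\text{online},\end{cases}\tag{1}$$
where $\mathcal M$ is a Riemannian manifold and $F$ is non-convex. Let $B=n$ for finite sums. Online, let $B=\sigma^2/\epsilon^2$, where $\sigma$ bounds the gradient noise. Thus $B$ is the cost of computing one gradient to accuracy $\epsilon$ from scratch.

A common way to handle the geometry is to fix a retraction $R$ and assume smoothness of the pullbacks $f_i\circ R_x$ on tangent balls of radius $D$. Criscitiello and Boumal (2019) analysed perturbed gradient descent (PRGD) in this way. They need only $D\gtrsim\sqrt{\epsilon/\rho}$ and a retraction whose acceleration is $\mathcal O(\sqrt{\rho/\epsilon})$. Han and Gao (2020a) added variance reduction. Their method, PRSRG, visits an $\epsilon$-second-order critical point within $\widetilde{\mathcal O}(n\epsilon^{-3/2}+\sqrt n\,\epsilon^{-2})$ queries, or $\widetilde{\mathcal O}(\epsilon^{-7/2})$ online.

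Their analysis has two hypotheses that they regard as mild. The first is that the retraction is second order; they remark that bounded acceleration would change only constants. The second, at their step size and up to logarithms, is
$$\epsilon\lesssim LD/\sqrt B,\qquad L=\ell+\rho D.\tag{2}$$
They also observe that their rates exceed the Euclidean first-order optima $\sqrt n\,\epsilon^{-2}$ and $\epsilon^{-3}$.

These three points are connected. When (2) fails, a method confined to one tangent ball leaves it before it has made full use of a large batch. We show that without a second-order retraction, no algorithm can avoid this loss. Our contributions are as follows, for sufficiently large $B$ and $\Delta$.

- For $\epsilon\le\min\{\ell D,\rho D^2\}$, every algorithm needs $\widetilde\Omega(B\Delta/(\epsilon D))$ queries, even with full knowledge of the geometry. This is one large batch per tangent ball, up to a logarithm. In particular, the two hypotheses above cannot both be dropped.
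- We give a recursive gradient method that matches the finite-sum bound up to an absolute constant when $\rho D\ge\ell$ and $\ell D/\sqrt n\le\epsilon\le\ell D$. At $D=\epsilon/\ell$, variance reduction saves exactly a factor $\Theta(\log n)$ over the gradient descent bound.
- At the smallest radius allowed for PRGD, and for $B\ge\ell^2/(\rho\epsilon)\ge1$, the rates $n\epsilon^{-3/2}$ and $\epsilon^{-7/2}$ are optimal up to logarithms. They improve in proportion to $1/D$ until they reach the Euclidean rates.

## 2 Other related work

In Euclidean space, recursive gradient estimators (Nguyen et al., 2017; Fang et al., 2018) find $\epsilon$-critical points with $\mathcal O(n+\sqrt n\,\epsilon^{-2})$ or $\mathcal O(\epsilon^{-3})$ queries. Matching lower bounds are due to Fang et al. (2018) and Arjevani et al. (2019) under mean-squared smoothness, and to Peng et al. (2026) for individually smooth finite sums. For $\epsilon$-second-order critical points, Zhou (2026) obtains $\widetilde\Theta(n+\sqrt n\,\epsilon^{-2})$ when $n\gtrsim1/\epsilon$. Online, Fang et al. (2018) achieve $\widetilde{\mathcal O}(\epsilon^{-3})$, and Chen et al. (2026) prove a matching bound under sample-wise smoothness. Our bounds exceed these rates, so they cannot be derived from Euclidean instances.

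On manifolds, R-SPIDER attains the Euclidean first-order rates when smoothness is measured by parallel transport (Zhang et al., 2018). Han and Gao (2020b) allow other vector transports, with a smoothness constant that grows with a bound on the gradients. Our assumptions imply $\|\mathrm{Hess}f_i\|\le\ell+3\|\mathrm{grad}f_i\|/D$, a form of $(L_0,L_1)$-smoothness. That condition alone admits no dimension-free finite-sum bound (Liang and Luo, 2026). Pullback smoothness is more restrictive, since it is preserved by averaging.

We borrow three ideas. Hamilton and Moitra (2021) used the exponential growth of the hyperbolic plane to hide a minimizer from noisy queries; see also Criscitiello and Boumal (2022). Peng et al. (2026) hide information in weakly biased tables of signs. Zhou (2026) measures epochs by path length. The new ingredients are a metric that makes exponentially amplified noise look smooth through the retraction, and a batch schedule that matches this amplification.

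**Table 1.** Queries for an $\epsilon$-second-order critical point, with $\ell,\rho,\sigma,\Delta$ fixed and $n\gtrsim1/\epsilon$. The last two rows are under the hypotheses of Corollary 5(b).

| | Retraction and radius | Finite-sum | Online |
|---|---|---|---|
| PRGD | bounded acceleration, $D\gtrsim\sqrt\epsilon$ | $\widetilde{\mathcal O}(n\epsilon^{-2})$ | n/a |
| PRSRG | second order, condition (2) | $\widetilde{\mathcal O}(n\epsilon^{-3/2})$ | $\widetilde{\mathcal O}(\epsilon^{-7/2})$ |
| Zhou (2026); Fang et al. (2018) | Euclidean | $\widetilde{\mathcal O}(n+\sqrt n\epsilon^{-2})$ | $\widetilde{\mathcal O}(\epsilon^{-3})$ |
| This work | bounded distortion, $\sqrt\epsilon\lesssim D\lesssim\sqrt B\epsilon$ | $\widetilde\Theta(n/(\epsilon D))$ | $\widetilde\Theta(1/(\epsilon^3D))$ |
| This work | bounded distortion, $D\asymp\sqrt\epsilon$ | $\widetilde\Theta(n\epsilon^{-3/2})$ | $\widetilde\Theta(\epsilon^{-7/2})$ |

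## 3 Preliminaries

A retraction is a smooth family of maps $R_x:T_x\mathcal M\to\mathcal M$ with $R_x(0)=x$ and $\mathrm DR_x(0)=I$. It is second order if every curve $c(t)=R_x(tu)$ has $c''(0)=0$. Write $T_u=\mathrm DR_x(u)$, $\hat f_{i,x}=f_i\circ R_x$ and $\hat F_x=F\circ R_x$. The chain rule gives
$$\nabla\hat F_x(u)=T_u^*\,\mathrm{grad}F(R_x(u)),\qquad \langle\nabla^2\hat F_x(0)u,u\rangle=\langle\mathrm{Hess}F(x)u,u\rangle+\langle\mathrm{grad}F(x),c''(0)\rangle.\tag{3}$$

**Notation.** The symbols $\mathcal O,\Omega,\Theta$ hide absolute constants. A tilde also hides powers of logarithms of the parameters and of $d=\dim\mathcal M$. For a mini-batch $\mathcal I$, $\hat f_{\mathcal I,x}$ is the average of the corresponding pullbacks.

### 3.1 Assumptions

**Assumption 1 (Gap).** $F(x_0)-\inf F\le\Delta$.

**Assumption 2 (Smooth pullbacks).** For all $i$, $x$ and $\|u\|\le D$,
$$\|\nabla\hat f_{i,x}(u)-\nabla\hat f_{i,x}(0)\|\le\ell\|u\|,\qquad\|\nabla^2\hat f_{i,x}(u)-\nabla^2\hat f_{i,x}(0)\|\le\rho\|u\|.$$

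**Assumption 3 (Bounded distortion).** For all $x$ and $\|u\|\le D$, both $\|T_u\|$ and $\|T_u^{-1}\|$ are at most $1+\|u\|/D$.

**Assumption 4 (Bounded noise, online only).** For all $i$, $x$ and $\|u\|\le D$, $\|\nabla\hat f_{i,x}(u)-\nabla\hat F_x(u)\|\le\sigma$.

Assumptions 1, 2 and 4 are those of Han and Gao (2020a). They also require $T_u$ and $T_u^{-1}$ to be within $c_0\|u\|$ of an isometric transport and its inverse. By the polar decomposition, Assumption 3 is this requirement with $c_0=1/D$. We omit their assumption that $R$ is second order. The relaxed version that they mention follows from Assumption 3.

**Lemma 1 (Bounded acceleration).** *Under Assumption 3, $\|c''(0)\|\le3\|u\|^2/D$.*

An algorithm may be randomized, and it knows the manifold, the metric, the retraction and all parameters. It makes adaptive queries $(i,x)$. Online, $f_1,f_2,\dots$ are independent samples, each of which may be queried repeatedly. In the lower bound, a query returns the value and all derivatives of $f_i$ at $x$. In the upper bound, it returns one gradient or one Hessian-vector product.

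**Definition 2.** A point $x$ is *$\epsilon$-critical* if $\|\mathrm{grad}F(x)\|\le\epsilon$. It is *$\epsilon$-second-order critical* if also $\lambda_{\min}(\mathrm{Hess}F(x))\ge-\sqrt{\rho\epsilon}$. An algorithm *finds* such a point if it queries one at least once; an output counts as a query. The *complexity* is the least query budget with which some algorithm succeeds with probability at least $1/2$ on every instance.

## 4 Algorithm and hard instance

### 4.1 Algorithm

The method runs in epochs, each of which starts with a large batch and has a path length budget
$$S=D\log(1+q),\qquad q=\begin{cases}\sqrt n\,\epsilon/(\ell D),&\text{finite-sum},\\ \min\{1,\sigma/(\ell D)\},&\text{online}.\end{cases}\tag{4}$$
It carries the gradient estimate from one tangent space to the next by $(T_u^*)^{-1}$. This map can amplify errors, so the earlier steps of an epoch receive larger mini-batches. Let $C_0=10^8$.

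**Algorithm 1.** Choose first-order or second-order mode, and set $x=x_0$.

1. Start an epoch with $s=0$. Let $v$ be the full gradient at $x$ or, online, the average of $\lceil C_0B\rceil$ fresh gradients.
2. If $\|v\|>\epsilon/2$, set $u=-\frac{\epsilon}{2\ell}\frac v{\|v\|}$ and go to Step 5.
3. In second-order mode, apply the curvature search of Lemma 10 to $\nabla^2\hat F_x(0)$ with $\delta=\frac12\sqrt{\rho\epsilon}$. If it returns a unit vector $\bar u$, set $u=\pm\frac12\sqrt{\epsilon/\rho}\,\bar u$ with $\langle v,u\rangle\le0$, and go to Step 5.
4. Estimate $\mathrm{grad}F(x)$ to within $\epsilon/8$ by a new large batch. If the estimate has norm at most $7\epsilon/8$, return $x$. Otherwise go to Step 1.
5. Set $s\leftarrow s+\|u\|$. If $s\ge S$, set $x\leftarrow R_x(u)$ and go to Step 1.
6. Draw a mini-batch $\mathcal I$ of $b=\lceil C_0(\ell/\epsilon)^2qD\|u\|e^{(S-s)/D}\rceil$ independent indices. Set
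$$v\leftarrow(T_u^*)^{-1}\big(v+\nabla\hat f_{\mathcal I,x}(u)-\nabla\hat f_{\mathcal I,x}(0)\big),\qquad x\leftarrow R_x(u),$$
and go to Step 2.

### 4.2 Hard instance

The instance has three parameters: a depth $J\ge4$, an amplification exponent $\lambda\ge1$ and a noise amplitude $N\ge10$.

**A tree of half-planes.** Let $\mathbb H=\{(z_1,z_2):z_2>0\}$ with the hyperbolic metric $g_{\mathbb H}=|dz|^2/z_2^2$. For a word $\nu\in\{\pm1\}^j$ with $0\le j\le J$, put
$$p_\nu=\sum_{k=1}^j\nu_k4^{-k},\qquad r_j=\tfrac12\,4^{-j},\qquad H_\nu=\{z\in\mathbb H:(z_1-p_\nu)^2+z_2^2\le r_j^2\}.$$
The *wall* $\partial H_\nu$ is a geodesic. The signed distance $\tau_\nu$ to it, taken positive outside $H_\nu$, satisfies
$$\sinh\tau_\nu=\frac{(z_1-p_\nu)^2+z_2^2-r_j^2}{2r_jz_2}.\tag{5}$$

The half-planes of the two children of $\nu$ are disjoint and lie inside $H_\nu$. The three walls share no endpoint, so by self-similarity their mutual distances are at least an absolute constant $\varrho>0$. A path between two walls crosses every wall that separates them. Hence words at distance $k$ in the tree have walls at least $(k-1)\varrho$ apart. We can therefore greedily partition the nonempty words into colour classes $V_1,\dots,V_K$, with $K$ an absolute constant, so that walls of the same colour are more than $30$ apart.

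**Profiles.** Fix the following smooth functions on $\mathbb R$.

- $h_0$ is nondecreasing, vanishes on $(-\infty,0]$, and has slope $2$ on $[1,\infty)$.
- $h$ is nondecreasing, is constant on $(-\infty,0]$, has slope $2$ on $[1,5]$, and vanishes on $[6,\infty)$.
- $\psi$ takes values in $[0,1]$, equals $1$ on $[-7,7]$, and vanishes outside $(-8,8)$.
- $\chi$ takes values in $[0,1]$, equals $1$ on $[-10,10]$, and vanishes outside $(-11,11)$.

**Manifold and retraction.** Let $\mathcal M=\mathbb H\times\mathbb R^K$, with the usual product retraction
$$R_{(z,y)}(\dot z,\dot y)=(\mathrm{Exp}_z\dot z,\ y+\dot y).$$
Only the metric is unusual. For each colour $c$, define
$$o_c(z)=\lambda\sum_{\nu\in V_c}h(\tau_\nu),\qquad a_c(z)=\exp\Big(-\lambda+\lambda\sum_{\nu\in V_c}\psi(\tau_\nu)\Big),\qquad w_c=\frac{y_c-o_c(z)}{a_c(z)}.$$
Then $e^{-\lambda}\le a_c\le1$, and $(z,w)$ are global coordinates. With $\mu=\sqrt{1+|w|^2}$, set
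$$g=\lambda^2\mu^2g_{\mathbb H}+|dw|^2.\tag{6}$$
The starting point $x_0$ has $z=(0,1)$ and $w=0$.

**Components.** For $\nu\in V_c$, let $Z_\nu=\lambda h(\tau_\nu)+\chi(\tau_\nu)a_cw_c$. With a large absolute constant $\Gamma$, fixed in Lemma 7, define
$$f_i=\Gamma\mu+\lambda\big(h_0(\tau_\emptyset)-\log z_2\big)+\sum_{\nu\ne\emptyset}\xi_{i\nu}Z_\nu.\tag{7}$$

To choose the coefficients, draw $\pi$ uniformly from $\{\pm1\}^J$ and write $\pi_j$ for its prefix of length $j$. Let $\theta_\nu=1$ if $\nu$ is a prefix of $\pi$, and $\theta_\nu=0$ otherwise. Given $\pi$, the columns $(\xi_{i\nu})_i$ are independent, with the following laws.

- *Finite-sum.* Let $k=\lfloor\sqrt n\rfloor$, $n'=2\lfloor n/2\rfloor$ and $N=n/(2k)$. The first $n'$ entries are $\pm N$, with $n'/2+k\theta_\nu$ plus signs in uniformly random positions. If $n$ is odd, the last entry is $0$.
- *Online.* The entries are independent, equal $\pm N$, and have mean $\theta_\nu$.

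In both cases, $F$ is given by (7) with $\theta_\nu$ in place of $\xi_{i\nu}$.

## 5 Main results

**Theorem 3 (Lower bound).** *There are absolute constants $C$ and $d_0$ with the following property. Let $\ell_*=\min\{\ell,\rho D\}$, and suppose that*
$$\epsilon\le\ell_*D,\qquad B\ge C,\qquad\Delta\ge C\epsilon D\log^2B.$$
*Then there is a $d_0$-dimensional Hadamard manifold, with sectional curvature in $[-D^{-2},0]$ and a retraction satisfying Assumption 3, on which the complexity of finding an $\epsilon$-critical point under Assumptions 1 to 4 is*
$$\Omega\Big(\frac{B\Delta}{\epsilon D\,\log\big(e+\sqrt B\,\epsilon/(\ell_*D)\big)}\Big).$$
*This holds in both the finite-sum and the online setting.*

**Theorem 4 (Upper bound).** *Suppose that Assumptions 1 to 4 hold, $B\ge1$ and $\epsilon\le\ell D$. Each of the following holds with probability at least $4/5$.*

*(a) In first-order mode, Algorithm 1 returns an $\epsilon$-critical point. The number of gradient queries is*
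$$\mathcal O\Big(n+\frac{n\Delta}{\epsilon D\log(1+\sqrt n\,\epsilon/(\ell D))}\Big)\ \text{ for finite sums},\qquad\widetilde{\mathcal O}\Big(\frac{\sigma^2}{\epsilon^2}+\frac{\sigma\ell\Delta}{\epsilon^3}+\frac{\sigma^2\Delta}{D\epsilon^3}\Big)\ \text{ online}.$$

*(b) Suppose also that $D\ge6\sqrt{\epsilon/\rho}$ and $1\le\ell^2/(\rho\epsilon)\le B$. In second-order mode, Algorithm 1 returns an $\epsilon$-second-order critical point. The number of gradient and Hessian-vector queries is*
$$\widetilde{\mathcal O}\Big(B+\frac{\sqrt B\,\ell\Delta}{\epsilon^2}+\frac{B\Delta}{\epsilon D}\Big).$$

**Corollary 5 (Tight complexity).** *Consider all $d_0$-dimensional instances satisfying Assumptions 1 to 4, with $B\ge C$ and $\Delta\ge C\epsilon D\log^2B$.*

*(a) If $\rho D\ge\ell$ and $\ell D/\sqrt n\le\epsilon\le\ell D$, the finite-sum complexity of $\epsilon$-critical points is*
$$\Theta\Big(\frac{n\Delta}{\epsilon D\log(1+\sqrt n\,\epsilon/(\ell D))}\Big).$$

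*(b) If $\rho\epsilon\le\ell^2$ and $6\sqrt{\epsilon/\rho}\le D\le6\sqrt B\,\epsilon/\ell$, the complexity of $\epsilon$-second-order critical points is $\widetilde\Theta(B\Delta/(\epsilon D))$. At the smallest such $D$, it is*
$$\widetilde\Theta\Big(\frac{n\sqrt\rho\,\Delta}{\epsilon^{3/2}}\Big)\ \text{ for finite sums},\qquad\widetilde\Theta\Big(\frac{\sigma^2\sqrt\rho\,\Delta}{\epsilon^{7/2}}\Big)\ \text{ online}.$$

The last two expressions are the terms $\Delta\rho^2n/\delta^3$ and $\Delta\rho^2\sigma^2/(\delta^3\epsilon^2)$ of Han and Gao (2020a) at the curvature tolerance $\delta=\sqrt{\rho\epsilon}$. So these terms cannot be improved by more than logarithms in a bound that covers all the retractions allowed for PRGD. The matching upper bound comes from Theorem 4, because (2) generally fails at this radius. At the other end, when $\epsilon\le\ell D/\sqrt B$, Theorem 4(b) removes both terms.

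The obstruction is also present with fixed constants. Take $\ell=\rho=D=\Delta=1$, a constant curvature tolerance, and $n=\epsilon^{-4}$. The PRSRG bound would read $\widetilde{\mathcal O}(\epsilon^{-4})$, while Theorem 3 gives $\widetilde\Omega(\epsilon^{-5})$ for a retraction with acceleration at most $3$. This does not contradict the theorems of Han and Gao. It shows that, under their relaxed acceleration assumption, neither a smaller step size nor a different algorithm can dispense with (2).

Theorem 3 cannot be extended to second-order retractions. For those, (3) gives $\|\mathrm{Hess}f_i\|\le\ell$, and on a complete manifold R-SPIDER then attains the Euclidean first-order rate for every $D$.

## 6 High-level proof ideas

### 6.1 Finite-sum setting

Both bounds come from one length scale. Assumption 2 lets new gradient noise appear at rate $\ell$ per unit length, and Assumption 3 lets existing noise grow at relative rate $1/D$. After a distance $s$, noise that was absent at the last full gradient can have size $\ell D(e^{s/D}-1)$. Once this reaches $\sqrt n\,\epsilon$, it conceals a slope $\epsilon$ until a constant fraction of the components has been queried. Solving for $s$ gives $S$ in (4). A descent path of slope $\epsilon$ can have length $\Delta/\epsilon$, which suggests the complexity $n\Delta/(\epsilon S)$.

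**Making the noise smooth.** The difficulty is to switch independent noise terms of large amplitude on and off without creating large pullback Hessians. Near its wall, $Z_\nu$ equals the coordinate $y_c$ up to a constant, so its pullback is exactly affine. Away from the wall, the factor $a_c$ reduces its gradient by $e^{-\lambda}$. Only there is it cut off.

**Lemma 6 (Regularity).** *The metric (6) is complete, with sectional curvature in $[-2,0]$. There is an absolute constant $C_1\ge1$ such that, at every $x$:*

*(i) $\|T_u\|,\|T_u^{-1}\|\le1+C_1\|u\|$ for $\|u\|\le1/C_1$;*

*(ii) for $\|u\|\le1$, the second and third derivatives of $\hat f_{i,x}$ have norm at most $C_1(1+Ne^{-\lambda})$, and $\|\nabla\hat f_{i,x}(u)-\nabla\hat F_x(u)\|\le C_1N$.*

**Forcing a long search.** The mean $F$ slopes towards the hidden leaf. A query involves at most $K$ words of each length, and each coefficient it reveals carries only $\mathcal O(1/N^2)$ information.

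**Lemma 7 (Critical points).** *For a suitable absolute constant $\Gamma$, every point with $\|\mathrm{grad}F\|\le1/4$ has $z\in H_{\pi_{J-3}}$. After enlarging $C_1$ if necessary, $F(x_0)-\inf F\le C_1\lambda J$.*

**Lemma 8 (Search cost).** *There is an absolute constant $C_2$ with the following property. If $N\ge C_2$ and $J\ge C_2\log N$, any algorithm that queries a point with $z\in H_{\pi_{J-3}}$ with probability at least $1/2$ needs a budget of at least $N^2J/C_2$.*

### 6.2 Online setting

The lower bound uses the same lemmas with $N\asymp\sigma/\epsilon$. In the upper bound, the large batch has its own error, which is also amplified. We therefore keep $S\le D$, which leaves a logarithmic gap between the two bounds.

## 7 Conclusion

Under pullback smoothness with bounded distortion, and in the parameter range of Theorem 3, a large batch stays useful over only logarithmically many tangent balls in the worst case. This determines the complexity in the ranges of Corollary 5 and identifies a setting in which the PRSRG rates are optimal. It also shows that a second-order retraction, usually assumed in order to compare Hessians, affects the cost of finding first-order points.

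Our example keeps a standard retraction and changes the metric, as in Riemannian preconditioning (Mishra and Sepulchre, 2016). The metric is adversarial and depends on the parameters, and we make no claim about any particular matrix manifold. The exact online logarithm and the case of an independent curvature tolerance remain open in this model.

## Appendix A. Useful probabilistic bounds

**Lemma 9 (Maximal inequality).** *Let $X_t,\gamma_t\ge0$ be adapted to $(\mathcal F_t)$, with $\mathbb E[X_{t+1}\mid\mathcal F_t]\le X_t+\gamma_t$ and $\sum_t\gamma_t\le\gamma$ surely. Then $\mathbb E\sup_t\sqrt{X_t}\le2\sqrt{\mathbb EX_0+\gamma}$.*

*Proof.* The process $X_t+\gamma-\sum_{s<t}\gamma_s$ is a nonnegative supermartingale that dominates $X_t$. Ville's inequality gives $\Pr\{\sup_tX_t\ge a^2\}\le\min\{1,(\mathbb EX_0+\gamma)/a^2\}$. Integrate over $a>0$. ∎

**Lemma 10 (Curvature search by Oja's method; Allen-Zhu, 2018; see also Zhou, 2026, Proposition 1).** *Let $A_i$ be i.i.d. symmetric $d\times d$ matrices with mean $A$ and $\|A_i\|\le\ell$. Let $0<\delta\le\ell$ and $0<p<1$. There is a procedure using $(\ell/\delta)^2\,\mathrm{polylog}(2d\ell/(\delta p))$ products of sampled matrices with vectors that, with probability at least $1-p$, either returns a unit $\bar u$ with $\langle A\bar u,\bar u\rangle\le-\delta/2$ or correctly reports that $\lambda_{\min}(A)\ge-\delta$.*

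We also use the vector Bernstein inequality (Tropp, 2012). It implies that, under Assumption 4 and for $B\ge1$, the average of $\mathcal O(B\log(2d/p))$ fresh gradients has error at most $\epsilon/8$ with probability at least $1-p$.

## Appendix B. Regularity conditions

**Proof of Lemma 1.** In the chart $R_x$, the metric is $G(u)=T_u^*T_u$, with $G(0)=I$. Assumption 3 gives $\|\mathrm DG(0)[u]\|\le2\|u\|/D$. The curve $c$ is a straight line in this chart. For any unit vector $\bar u$, the formula for the Christoffel symbols gives
$$\langle c''(0),\bar u\rangle=\langle\mathrm DG(0)[u]u,\bar u\rangle-\tfrac12\langle\mathrm DG(0)[\bar u]u,u\rangle\le3\|u\|^2/D.\qquad∎$$

**Proof of Lemma 6.** The metric (6) is a warped product of complete manifolds, so it is complete. By the formulas of Bishop and O'Neill (1969), its curvature operator is block diagonal, with blocks $0$, $-(\nabla^2\mu/\mu)\otimes I$ and $-(\lambda^{-2}+|\nabla\mu|^2)/\mu^2$. Here derivatives are taken in $w$. Since $0\preceq\nabla^2\mu\preceq I$, $|\nabla\mu|\le1$ and $\mu\ge1$, all eigenvalues lie in $[-2,0]$.

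Fix $x$, with coordinates $z,y,w$ and warping factor $\mu$. Represent a tangent vector $u=(\dot z,\dot y)$ by $u'=\lambda\mu\dot z$ and $u''=dw[u]$. Then $\|u\|^2=\|u'\|_{\mathbb H}^2+|u''|^2$ and
$$\dot y_c=do_c[\dot z]+w_c\,da_c[\dot z]+a_cu''_c.\tag{8}$$
Write $z(u),w(u),\mu(u)$ for the values at $R_x(u)$, and assume $\|u\|\le1$ throughout. In particular, $z(u)=\mathrm{Exp}_z(u'/(\lambda\mu))$ lies in the closed hyperbolic unit disc about $z$.

**Functions of $z$.** Call a function on $\mathbb H$ *tame* if its covariant derivatives of orders $1,2,3$ are $\mathcal O(1)$. If $\varphi$ is tame, the $k$-th derivative of $u\mapsto\varphi(z(u))$ is $\mathcal O((\lambda\mu)^{-k})$ for $k=1,2,3$.

The functions $\varphi=-\log z_2$ and $\tau_\nu$ have unit gradients and Hessians $g_{\mathbb H}-d\varphi^2$ and $\tanh\tau_\nu\,(g_{\mathbb H}-d\tau_\nu^2)$. So they are tame, as are the profiles composed with $\tau_\nu$. Since walls of one colour are far apart, $o_c/\lambda$ and $(\log a_c)/\lambda$ are tame too.

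Put $\alpha(u)=a_c(z(u))/a_c(z)$ and $\omega(u)=o_c(z(u))$. It follows that $\alpha$ and $1/\alpha$ are $\mathcal O(1)$, and that the $k$-th derivatives of $\alpha$, $1/\alpha$ and $\omega$ are $\mathcal O(\mu^{-k})$ for $k=1,2,3$.

**The coordinates $w$.** For a function $\phi$ of $u$, let $\mathcal R\phi(u)=\phi(u)-\phi(0)-\mathrm D\phi(0)[u]$. Substituting (8) into $w_c(u)=(y_c+\dot y_c-\omega(u))/a_c(z(u))$ gives
$$w_c(u)-w_c=\frac1{\alpha(u)}\Big(u''_c-w_c\,\mathcal R\alpha(u)-\frac{\mathcal R\omega(u)}{a_c(z)}\Big).\tag{9}$$
The remainders $\mathcal R\alpha$ and $\mathcal R\omega$, with their first three derivatives, are $\mathcal O(\mu^{-2})$. Also $|w_c|\le\mu$.

If $\mathcal R\omega$ is not identically zero, then $o_c$ is not constant on the unit disc about $z$. In that case some $\nu\in V_c$ has $\tau_\nu(z)\in[-1,7]$, and so $a_c(z)=1$. Thus, in every case, $w(u)-w$ and its first three derivatives are $\mathcal O(1)$.

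**Distortion.** For any tangent vector $\dot u$,
$$\|T_u\dot u\|^2=\frac{\mu(u)^2}{\mu^2}\Big\|\mathrm{D}\,\mathrm{Exp}_z\Big(\frac{u'}{\lambda\mu}\Big)[\dot u']\Big\|_{\mathbb H}^2+|\mathrm Dw(u)[\dot u]|^2.$$
The ratio $\mu(u)/\mu$ and the singular values of $\mathrm D\,\mathrm{Exp}_z$ are $1+\mathcal O(\|u\|)$. Moreover, $\mathrm Dw(u)[\dot u]=\dot u''+\mathcal O(\|u\|\|\dot u\|)$. Hence $\|T_u\dot u\|^2=(1+\mathcal O(\|u\|))\|\dot u\|^2$, which proves (i).

**Pullbacks.** By the preceding bounds, the pullbacks of the first two terms in (7) have second and third derivatives of size $\mathcal O(1)$. For $\nu\in V_c$ there are two cases.

- *Case $|\tau_\nu(z)|\le9$.* On the unit disc, $\chi(\tau_\nu)=1$ and every other summand of $o_c$ is constant. Thus $Z_\nu=y_c+\text{const}$ there, and its pullback is affine in $u$. Its gradient is $\mathcal O(1)$ by (8).
- *Case $|\tau_\nu(z)|>9$.* On the unit disc, $h(\tau_\nu)$ is constant, and $a_c=e^{-\lambda}$ wherever $\chi(\tau_\nu)\ne0$. Thus $Z_\nu=e^{-\lambda}\chi(\tau_\nu)w_c+\text{const}$ there. The derivatives of $\chi(\tau_\nu(z(u)))$ are $\mathcal O(1/\mu)$, and $w_c(u)=\mathcal O(\mu)$. So the first three derivatives of the pullback are $\mathcal O(e^{-\lambda})$.

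The pullback of $Z_\nu$ is constant unless $|\tau_\nu(z)|\le12$, which holds for at most one word of each colour. Since $|\xi_{i\nu}|\le N$ and $|\xi_{i\nu}-\theta_\nu|\le2N$, summing at most $K$ terms proves (ii). ∎

## Appendix C. Proof for the lower bound

### C.1 Proof for main theorem

**Proof of Theorem 3.** Take $d_0=K+2$ and
$$\lambda=\log\Big(e+\frac{\sqrt B\,\epsilon}{\ell_*D}\Big),\qquad J=\Big\lfloor\frac{\Delta}{32C_1^2\lambda\epsilon D}\Big\rfloor.$$
For finite sums, $N\in[\sqrt B/2,\sqrt B]$ by construction. Online, take $N=\sqrt B/(4C_1)$.

Multiply all lengths by $\kappa=8C_1D$ and all functions by $4\epsilon\kappa$. This multiplies the norm of the $k$-th derivative of a pullback by $4\epsilon\kappa^{1-k}$. The manifold is complete and simply connected, and its curvature now lies in $[-2/\kappa^2,0]\subset[-D^{-2},0]$.

We check the assumptions on the rescaled ball of radius $D$, which is the original ball of radius $1/(8C_1)$. Lemma 6(i) gives Assumption 3. By Lemma 6(ii), the pullback Hessians have norm at most
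$$\frac{\epsilon}{2D}(1+Ne^{-\lambda})\le\frac\epsilon{2D}+\frac{\ell_*}2\le\ell_*\le\ell,$$
and the third derivatives have norm at most $\ell_*/\kappa\le\rho$. This gives Assumption 2. Online, the noise is at most $4\epsilon C_1N=\sigma$, which gives Assumption 4. By Lemma 7, the gap is at most $4\epsilon\kappa C_1\lambda J\le\Delta$.

By Lemma 7 again, every $\epsilon$-critical point has $z\in H_{\pi_{J-3}}$. For large $C$, the hypotheses give $\lambda\le\log B$, $N\ge C_2$ and $J\ge C_2\log N$. An algorithm that succeeds with probability $1/2$ on every instance also does so on our random instance. By Lemma 8, its budget is at least $N^2J/C_2=\Omega(B\Delta/(\epsilon D\lambda))$. ∎

### C.2 Proof for key lemmas

**Proof of Lemma 7.** In the coordinates $(z,w)$, we have $F=\Gamma\mu+\lambda\Phi(z)+\langle\beta(z),w\rangle$, where
$$\Phi=-\log z_2+h_0(\tau_\emptyset)+\sum_{j=1}^Jh(\tau_{\pi_j}),\qquad\beta_c=a_c\sum_{\nu\in V_c}\theta_\nu\chi(\tau_\nu).$$
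Here $|\beta|\le\sqrt K$ and $\|d\beta\|_{\mathbb H}=\mathcal O(\lambda)$.

**The slope of $\Phi$.** We claim that $\|d\Phi\|_{\mathbb H}\ge1/2$ outside $H_{\pi_{J-3}}$. Move from $z$ at unit speed along the geodesic towards the boundary point $(p_\pi,0)$.

For a prefix $\nu$ of $\pi$, the function $\phi(t)=\sinh\tau_\nu$ satisfies $\phi''=\phi$ along this geodesic, because $\sinh\tau_\nu$ is linear in the hyperboloid model. The geodesic eventually stays in $H_\nu$, so the coefficient of $e^t$ in $\phi$ is nonpositive. Therefore $\phi'\le-\phi$, that is, $\dot\tau_\nu\le-\tanh\tau_\nu$.

It follows that all the terms of $\Phi$ involving $h_0$ or $h$ are nonincreasing. One of them decreases at rate at least $2\tanh1>3/2$ if $\tau_\emptyset\ge1$, or if $\tau_{\pi_j}\in[1,5]$ for some $j\ge1$. The remaining term satisfies
$$\frac d{dt}(-\log z_2)=\frac{z_2^2-(z_1-p_\pi)^2}{z_2^2+(z_1-p_\pi)^2}\le1.$$
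If $|z_1-p_\pi|\ge2z_2$, this derivative is at most $-3/5$, and the claim holds. Otherwise there are three cases. We use $|p_\pi-p_{\pi_j}|\le\frac23r_j$.

- If $z_2\ge4r_0$, then (5) gives $\sinh\tau_\emptyset\ge15/8$. So $\tau_\emptyset\ge1$.
- If $4r_j\le z_2<16r_j$ for some $1\le j\le J$, then (5) gives $15/8\le\sinh\tau_{\pi_j}\le\frac52z_2/r_j+2\le42$. So $\tau_{\pi_j}\in[1,5]$.
- If $z_2<4r_J$, then $z$ is within Euclidean distance $9r_J=\frac9{64}r_{J-3}$ of $(p_\pi,0)$. So $z\in H_{\pi_{J-3}}$.

In the first two cases $\dot\Phi\le1-3/2$. This proves the claim.

**Critical points of $F$.** By (6),
$$\|\mathrm{grad}F\|^2=\Big|\frac{\Gamma w}\mu+\beta\Big|^2+\frac1{\mu^2}\Big\|d\Phi+\frac{\langle d\beta,w\rangle}\lambda\Big\|_{\mathbb H}^2.$$
Suppose $\|\mathrm{grad}F\|\le1/4$. The first term gives $|w|/\mu\le(1+\sqrt K)/\Gamma$. Choose $\Gamma\ge\sqrt K$ so large that this forces $\mu\le1.1$ and $\|\langle d\beta,w\rangle\|_{\mathbb H}\le\lambda/10$. The second term then gives $\|d\Phi\|_{\mathbb H}\le0.275+0.1<1/2$. So $z\in H_{\pi_{J-3}}$.

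**The gap.** The function $\log z_2$ is $1$-Lipschitz and negative on $H_\emptyset$, so $\log z_2\le\max\{\tau_\emptyset,0\}$. Also $h_0(\tau)\ge2\max\{\tau-1,0\}$, and $h$ is bounded. Hence $\Phi\ge-\mathcal O(J)$. Since $\Gamma\mu+\langle\beta,w\rangle\ge0$, we get $\inf F\ge-\mathcal O(\lambda J)$. Finally, $h\le0$ gives $F(x_0)\le\Gamma+\lambda h_0(\log2)$. ∎

**Proof of Lemma 8.** For a query $(i,x)$, let $\mathcal A(x)=\{\nu\ne\emptyset:\tau_\nu(z)\le11\}$. If $\nu\notin\mathcal A(x)$, then $Z_\nu$ vanishes near $x$. So we only strengthen the oracle by letting it return $(\xi_{i\nu})_{\nu\in\mathcal A(x)}$.

The set $\mathcal A(x)$ has two properties. First, it contains every nonempty prefix of each of its words, since the half-planes are nested. Second, it contains at most $K$ words of each length. Indeed, two such words have disjoint half-planes at distance at most $22$, so they have different colours.

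Define the *depth* of a query as the largest $j$ with $\pi_j\in\mathcal A(x)$, or $0$ if there is none. A successful run contains a query of depth at least $J-3$. Set
$$m=\Big\lfloor\frac{N^2}{1600K}\Big\rfloor,\qquad l=\lceil\log_2(40K)\rceil.$$
We will show that, for each integer $1\le j\le J/2$,
$$\mathbb E\,\#\{\text{queries with depth in }[j,j+l)\}\ge m/6.\tag{10}$$
Summing over $j=l,2l,\dots$ bounds the budget below by $\lfloor J/(2l)\rfloor m/6$. This proves the lemma for large $C_2$.

**A reference experiment.** Fix $j$ and condition on $\pi_j$. Call a query *deep* if $\pi_j\in\mathcal A(x)$. Stop the run after its $m$-th deep query, or when it ends. Let $P$ be the joint law of $\pi$ and the stopped transcript, including the algorithm's random seed.

Let $P_0$ be the same law when the columns $\pi_{j+1},\dots,\pi_J$ are generated with $\theta=0$ instead. Under $P_0$, the transcript is independent of the last $J-j$ letters of $\pi$. So, given the transcript, each query satisfies
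$$P_0\{\pi_{j+t}\in\mathcal A(x)\}\le K2^{-t}\qquad(1\le t\le J-j).\tag{11}$$

**The two laws are close.** Only deep queries reveal entries of the altered columns, and each reveals at most one entry per column. By (11), the expected number of such entries under $P_0$ is at most $Km$. We claim that each newly revealed entry contributes at most $8/N^2$ to $\mathrm{KL}(P_0\|P)$.

Online, the contribution is $-\frac12\log(1-N^{-2})\le N^{-2}$. For finite sums, suppose that $t<m\le n/8$ signed entries of the column have been seen, of which $a$ are positive. The next is positive with probability
$$p_\theta=\frac{n'/2+k\theta-a}{n'-t}.$$
Since $n\ge N^2\ge100$, we have $n'-t\ge0.86n$ and $p_0,p_1\in[1/4,3/4]$. So the contribution is at most
$$\frac{(p_1-p_0)^2}{p_1(1-p_1)}\le\frac{16}3\cdot\frac{k^2}{(0.86n)^2}\le\frac8n\le\frac8{N^2}.$$
All other entries have the same conditional law in the two experiments. The chain rule gives $\mathrm{KL}(P_0\|P)\le8Km/N^2\le1/200$. By Pinsker's inequality, the total variation distance is at most $1/20$.

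**Counting queries.** Let $\mathcal E$ be the event that the stopped run has at least $m/2$ queries of depth at least $j+l$, or has a query of depth at least $J-3$. By (11), Markov's inequality and a union bound,
$$P_0(\mathcal E)\le2K2^{-l}+mK2^{j+3-J}\le1/10.$$
The last step uses $j\le J/2$ and $J\ge C_2\log N$. Hence $P(\mathcal E)\le3/20$, for every value of $\pi_j$.

Suppose that the full run succeeds and $\mathcal E$ does not occur. Then the successful query comes after the stopping time, so the stopped run contains $m$ deep queries. More than $m/2$ of them have depth in $[j,j+l)$. This happens with probability at least $1/2-3/20>1/3$, which proves (10). ∎

## Appendix D. Proof for the upper bound

### D.1 Proof for main theorem

**Proof of Theorem 4.** We first suppose that the curvature search in Step 3 and the estimate in Step 4 never fail. From (4),
$$\tfrac12\min\{D,\sqrt B\epsilon/\ell\}\le S\le qD\le\sqrt B\epsilon/\ell.\tag{12}$$
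Under the hypotheses, every step has length between $\epsilon/(2\ell)$ and $\min\{D,S\}$. So an epoch has at most $1+2\sqrt B$ steps and total length at most $2S$.

**Descent.** Let $M$ be the largest value of $\|v-\mathrm{grad}F(x)\|$ at Step 2 during an epoch. By Lemma 11 below, $\mathbb EM\le\epsilon/1000$, conditionally on the earlier epochs.

By Assumption 2, a gradient step changes $F$ by at most
$$\langle v,u\rangle+M\|u\|+\tfrac\ell2\|u\|^2\le(M-\epsilon/4)\|u\|.$$
A curvature step changes $F$ by at most
$$M\|u\|-\tfrac18\sqrt{\rho\epsilon}\,\|u\|^2+\tfrac\rho6\|u\|^3=(M-\epsilon/48)\|u\|.$$
Thus an epoch of length $s$ decreases $F$ by at least $\epsilon s/48-2SM$.

**Number of epochs.** An epoch ends in one of three ways: $s\ge S$, a point is returned, or the test in Step 4 rejects. In the last case $\|\mathrm{grad}F(x)\|>3\epsilon/4$ and $\|v\|\le\epsilon/2$, so $M>\epsilon/4$. In all three cases,
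$$(\text{decrease of }F)+\frac{\epsilon S}{48}\mathbf 1\{\text{a point is returned}\}\ge\frac{\epsilon S}{48}-3SM.$$
The right side has conditional mean at least $\epsilon S/60$. Summed over any initial segment of epochs, the left side is at most $\Delta+\epsilon S/48$. So the expected number of epochs is at most $2+60\Delta/(\epsilon S)$. With probability at least $9/10$, the algorithm returns within ten times as many.

**Correctness.** A returned point is $\epsilon$-critical by Step 4. In second-order mode it also satisfies $\lambda_{\min}(\nabla^2\hat F_x(0))\ge-\frac12\sqrt{\rho\epsilon}$. By (3) and Lemma 1,
$$\lambda_{\min}(\mathrm{Hess}F(x))\ge-\tfrac12\sqrt{\rho\epsilon}-3\epsilon/D\ge-\sqrt{\rho\epsilon}.$$

**Cost of an epoch.** Steps 1 and 4 cost $\mathcal O(n)$ queries for finite sums and $\widetilde{\mathcal O}(B)$ online. By Lemma 11, the mini-batches cost $\mathcal O(B)$.

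In second-order mode, every curvature search except the last is followed by a step of length $\frac12\sqrt{\epsilon/\rho}$. By (12), there are at most $1+2\sqrt{B\rho\epsilon}/\ell$ searches. Each costs $\widetilde{\mathcal O}(\ell^2/(\rho\epsilon))$. Since $\ell^2/(\rho\epsilon)\le B$, they cost $\widetilde{\mathcal O}(B)$ in total.

Multiplying by $\mathcal O(1+\Delta/(\epsilon S))$ epochs and using (4) and (12) gives the stated bounds.

**Subroutine failures.** Within this number of epochs, Steps 3 and 4 are called polynomially many times. Choose their failure probabilities to sum to at most $1/10$, which affects only the hidden logarithms. In first-order mode for finite sums, neither step can fail. With probability at least $9/10$, the actual run agrees over these epochs with a run in which every wrong answer is replaced by a correct one. The analysis above applies to that run, so the success probability is at least $4/5$. ∎

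**Proof of Corollary 5.** The lower bound on $\Delta$ absorbs the additive term $B$ in Theorem 4. In (a), $\ell_*=\ell$ and $q\ge1$, so $\log(e+q)=\Theta(\log(1+q))$ and Theorems 3 and 4(a) match. In (b), $\ell_*\ge\sqrt{\rho\epsilon}$, so $\epsilon\le\ell_*D$ and Theorem 3 applies. The range of $D$ implies $\ell^2/(\rho\epsilon)\le B$ and $\sqrt B\ell/\epsilon^2\le6B/(\epsilon D)$. So Theorem 4(b) applies and matches. ∎

### D.2 Proof for key lemma

**Lemma 11 (Estimation error and cost).** *Conditionally on the start of an epoch, $\mathbb EM\le\epsilon/1000$. The mini-batches of the epoch use $\mathcal O(B)$ gradients.*

*Proof.* Index the visits to Step 2 by $t=0,1,\dots$, and let $E_t=v_t-\mathrm{grad}F(x_t)$. For each step that reaches Step 6, put $W_t=\|u_t\|e^{(S-s_{t+1})/D}$. Since $s_{t+1}=s_t+\|u_t\|<S$,
$$\sum_tW_t\le\int_0^Se^{(S-s)/D}\,ds=qD.\tag{13}$$
Together with (12), this gives $\sum_tb_t\le C_0(\ell qD/\epsilon)^2+1+2\sqrt B=\mathcal O(B)$. Each index costs two gradients.

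By (3), the error evolves as $E_{t+1}=(T_{u_t}^*)^{-1}(E_t+\zeta_t)$, where
$$\zeta_t=\nabla\hat f_{\mathcal I,x_t}(u_t)-\nabla\hat f_{\mathcal I,x_t}(0)-\nabla\hat F_{x_t}(u_t)+\nabla\hat F_{x_t}(0).$$
Let $\mathcal F_t$ be the history up to and including the choice of $u_t$. Given $\mathcal F_t$, the vector $\zeta_t$ has mean zero. By Assumption 2, its second moment is at most $\ell^2\|u_t\|^2/b_t$. By Assumption 3, $\|T_{u_t}^{-1}\|\le e^{\|u_t\|/D}$.

Define $X_t=e^{2(S-s_t)/D}\|E_t\|^2\ge\|E_t\|^2$, and keep it constant after the last visit to Step 2. For a step that reaches Step 6, using $\|u_t\|\le D$,
$$\mathbb E[X_{t+1}\mid\mathcal F_t]\le X_t+e^{2(S-s_t)/D}\,\frac{\ell^2\|u_t\|^2}{b_t}\le X_t+\frac{e^2\epsilon^2}{C_0\,qD}\,W_t.$$
By (13), the increments on the right sum to at most $8\epsilon^2/C_0$. For finite sums, $X_0=0$. Online, $\mathbb EX_0\le(1+q)^2\sigma^2/(C_0B)\le4\epsilon^2/C_0$. Lemma 9 now gives $\mathbb EM\le2\epsilon\sqrt{12/C_0}\le\epsilon/1000$. ∎
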